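# The Tabulated Indefinite Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods TRDH and iTRDH of Leconte and Orban minimize the sum of a smooth term $f$ and a separable nonsmooth term by means of indefinite diagonal models, in $O(\epsilon^{-2})$ iterations. That bound shows no benefit from the diagonal model: the proximal gradient method already needs only $O(L\Gamma\epsilon^{-2})$ evaluations, where $L$ is the Lipschitz constant of $\nabla f$ and $\Gamma$ is the initial gap. We show that $L$ can be removed from the $\epsilon^{-2}$ term, up to logarithms. Let $\delta\le L$ be the Lipschitz constant left after subtracting from $f$ an arbitrary, unknown, possibly nonconvex separable function. We give a randomized method that returns an $\epsilon$-stationary point after $O(L\Gamma\epsilon^{-2})$ evaluations in every run, and after $\tilde O(\delta\Gamma\epsilon^{-2}+\sqrt{L\Gamma}\,\epsilon^{-1})$ evaluations in expectation. It handles bounds and any separable lower semicontinuous regularizer, knows neither $\delta$ nor $\Gamma$, and assumes nothing about second derivatives. A lower bound shows that both terms are optimal up to logarithms.

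## 1 Introduction

This paper is about the regularized problem
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x)\quad\text{subject to}\quad x\in X:=[\ell,u], \tag{1}
$$
in which $\nabla f$ is $L$-Lipschitz on $X$ and $h$ is separable, proper and lower semicontinuous (lsc). Bounds may be infinite, and neither term need be convex. We write $\Gamma$ for the gap between the initial value and the infimum.

Leconte and Orban (2023a) observed that, for separable $h$, a trust-region subproblem with a diagonal Hessian splits into scalar problems, even if the Hessian is indefinite. Their main result is that the resulting methods, TRDH and iTRDH, bring a criticality measure below $\epsilon$ in $O(\epsilon^{-2})$ iterations. For TRDH, the constant grows like $L\Gamma$. The bound is the same when the variables do not interact at all, although that is the best case for a diagonal model.

We determine how much can be gained. Write $f=\phi+r$, where $\phi$ is separable and $\nabla r$ is $\delta$-Lipschitz. This is no restriction, because $\phi=0$ and $\delta=L$ are always possible. The algorithm is not given the decomposition and sees only $\nabla f$. Theorem 1 bounds its expected number of gradient and proximal evaluations by
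$$
O\left(1+\min\left\{\frac{L\Gamma}{\epsilon^2},\ \ \Lambda^{9/2}\,\frac{\delta\Gamma}{\epsilon^2}+\Lambda^4\,\frac{\sqrt{L\Gamma}}{\epsilon}\right\}\right),
\qquad \Lambda:=\ln\left(2+\frac{nL\Gamma}{\epsilon^2}\right). \tag{2}
$$
The order is never worse than that of TRDH, and it is $\tilde O(\sqrt{L\Gamma}/\epsilon)$ whenever $\delta\le\epsilon\sqrt{L/\Gamma}$. The point returned has a small subgradient and is also nearly stationary in the measure of TRDH. Theorem 2 shows that no randomized method using $f$ and $\nabla f$ improves on (2) by more than logarithmic factors.

The curvature of $\phi$ may swing between $-L$ and $L$ over arbitrarily short distances, so a diagonal measured during one step may say nothing about the next. We therefore measure diagonal secants in advance, for all coordinates at once, on a random grid, and then take steps using that table. The steps can jump over barriers hidden between grid points. The core of the analysis, Lemma 2, bounds the total height of those barriers along the whole trajectory.

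### Related research

TRDH is an instance of the method of Aravkin, Baraldi and Orban (2022). Later analyses mostly weaken the hypotheses behind the $O(\epsilon^{-2})$ bound. Leconte and Orban (2023b) obtain the sharp bound $O(\epsilon^{-2/(1-p)})$ when model Hessians grow like the $p$th power of the number of successful iterations, $0\le p<1$. Diouane, Habiboullah and Orban (2024) and Dao, Phan and Roberts (2025) also treat unbounded model Hessians. Sirotenko (2026) and Diouane et al. (2026) study trust-region methods under other smoothness conditions. For general $f$, the order $L\Gamma\epsilon^{-2}$ is optimal in high dimension (Carmon et al., 2020). Better exponents are known for smooth problems in fixed dimension, but they tend to $2$ as $n$ grows (Vavasis, 1993; Hollender and Zampetakis, 2023).

Semenov, Jaggi and Doikov (2025) and Adil et al. (2025) give bounds governed by the error of a Hessian approximation. There, the approximation is supplied to the method, and the gain relies on regularity of the Hessian. We have neither.

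The closest work is that of Chewi, Bubeck and Salim (2023). For $n=1$ and $h=0$, they prove that random search followed by bisection needs $O(\sqrt{L\Gamma}/\epsilon)$ derivatives, which is optimal without function values. We borrow that combination and their sawtooth example. Our contribution is to handle many coupled variables and a nonconvex regularizer, and to prove a lower bound that allows function values.

Estimating a diagonal by random probing is a classical idea (Bekas, Kokiopoulou and Saad, 2007), and Li and Yuan (2026) analyze the error of coordinatewise secant ratios. The normal map is due to Robinson (1992), and Ouyang and Milzarek (2021) use it in a trust-region method. Proposition 2 is an $\varepsilon$-net argument in the sense of Haussler and Welzl (1987).

### Notation

The norm is Euclidean and $t_+:=\max(t,0)$. Superscripts index iterations. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\Lambda$. An *evaluation* is one computation of $\nabla f$ or of the proximal operator of $h$.

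## 2 Background

We add the indicator of $[\ell_i,u_i]$ to the $i$th term of $h$, so that $\operatorname{dom}h\subseteq X$.

**Assumption 1.** The function $f$ is $C^1$ near $X$, and $\nabla f$ is $L$-Lipschitz on $X$ for a known $L>0$. We have $h(x)=\sum_ih_i(x_i)$ with each $h_i$ proper and lsc. The starting point $\hat x$ satisfies $F(\hat x)-\inf F\le\Gamma<\infty$.

**Definition 1.** A point $x\in\operatorname{dom}h$ is *$\epsilon$-stationary* if there is $v$ with $\|v\|\le\epsilon$ such that
$$
h(x+s)\ge h(x)+(v-\nabla f(x))^Ts-4L\|s\|^2\quad\text{for all }s\in\mathbb R^n. \tag{3}
$$

For $h=0$, this means $\|\nabla f(x)\|\le\epsilon$. To compare with TRDH, let $s$ minimize $\nabla f(x)^Ts+\frac1{2\nu}\|s\|^2+h(x+s)$ in a trust region of radius $\Delta$, and put $\xi_{\rm cp}:=h(x)-h(x+s)-\nabla f(x)^Ts$. The criticality measure of TRDH is $(\xi_{\rm cp}/\nu)^{1/2}$.

**Proposition 1.** If $x$ is $\epsilon$-stationary, then $F$ has a Fréchet subgradient of norm at most $\epsilon$ at $x$. Moreover, $(\xi_{\rm cp}/\nu)^{1/2}\le\sqrt8\,\epsilon$ for all $\Delta>0$ and $0<\nu\le1/(16L)$.

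*Proof.* By (3), $v$ is such a subgradient and $\xi_{\rm cp}\le\epsilon\|s\|+4L\|s\|^2$. Comparing $s$ with $0$ gives $\xi_{\rm cp}\ge\|s\|^2/(2\nu)\ge8L\|s\|^2$. Hence $\xi_{\rm cp}\le2\epsilon\|s\|\le2\epsilon(2\nu\xi_{\rm cp})^{1/2}$. ∎

We use Gaussian concentration in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). If $\zeta$ is a standard normal vector and $g$ is $\beta$-Lipschitz, then
$$
\Pr\big(|g(\zeta)-\mathbb Eg(\zeta)|>t\big)\le2\exp\big(-t^2/(2\beta^2)\big). \tag{4}
$$

## 3 The coupling constant

### 3.1 Definition and examples

**Definition 2.** A number $\delta\in[0,L]$ is a *coupling constant* of $f$ if $f=\phi+r$ on $X$, where $\phi(x)=\sum_i\phi_i(x_i)$ is $C^1$ and $\nabla r$ is $\delta$-Lipschitz on $X$.

We fix any such decomposition and use it only in the analysis. Each $\phi_i'$ is $2L$-Lipschitz.

**Example 1.** If $f$ is $C^2$ and $\|\nabla^2f(x)-\operatorname{diag}(d_1(x_1),\dots,d_n(x_n))\|\le\delta\le L$ on $X$ for some continuous functions $d_i$ of any sign, then $\delta$ is a coupling constant. Stiff nonconvex components with weak interactions have this form.

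**Example 2.** Every univariate $f$ has $\delta=0$, but iTRDH need not benefit. Let $0<\eta_1<\eta_2<1$ be its acceptance thresholds. Take $h=0$, start from $0$ with a zero Hessian approximation and radius $\Delta=4\pi\epsilon/L$, and let
$$
f'(x)=-2\epsilon+2\epsilon(1-\eta_1)\big(1-\cos(2\pi x/\Delta)\big)\quad\text{on }[0,q\Delta],
$$
where $q$ is a positive integer. Extend $f$ with $f''=0$ on the left and $f''=L$ on the right. Since $f'=-2\epsilon$ at $0,\Delta,\dots,q\Delta$, any update satisfying the weak secant equation keeps the approximation at zero. Each step has length $\Delta$ and ratio $\eta_1$, so the radius may stay unchanged. Thus $q$ iterations pass with $|f'|=2\epsilon$, while $\Gamma=O(q\epsilon^2/L)$.

### 3.2 Properties

Let $\epsilon'=\epsilon/40$ and $\mu=8L$. Replace $f(x)$ with $(\mu/\epsilon'^2)f(\epsilon'x/\mu)$, and transform $h$ in the same way. This preserves Definition 1 and changes $(L,\epsilon,\delta,\Gamma)$ into
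$$
\big(1/8,\ \ 40,\ \ \delta/(8L),\ \ 12800\,L\Gamma/\epsilon^2\big). \tag{5}
$$
**Until the statement of Theorem 1, we assume $L=1/8$ and $\epsilon=40$.** Each $\phi_i'$ is then $\frac14$-Lipschitz.

Because $F$ is bounded below, $h_i+\frac12(\cdot-t)^2$ is coercive and has a minimizer. Let $p_i(t)$ be the one returned by the proximal operator, with ties broken by a fixed rule, and let $p(z):=(p_i(z_i))_i$. The *normal map* is
$$
N(z):=\nabla f(p(z))+z-p(z).
$$
Optimality of $x=p(z)$ is exactly (3) with $v=N(z)$. It therefore suffices to find $z$ with $\|N(z)\|\le40$.

For a proximal gradient step, $z=x-\nabla f(x)$ and $x^+=p(z)$, we have $F(x^+)\le F(x)-\frac7{16}\|x^+-x\|^2$ and $\|N(z)\|\le\frac98\|x^+-x\|$. Hence
$$
\|N(z)\|^2\le4\big(F(x)-F(x^+)\big), \tag{6}
$$
and the proximal gradient method finds such a $z$ within $1+\Gamma/400$ iterations.

The normal map splits as
$$
N(z)=a(z)+\nabla r(p(z)),\qquad a_i(t):=\phi_i'(p_i(t))+t-p_i(t),
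$$
where $a(z):=(a_i(z_i))_i$. Let $t<t'$ and $s=p_i(t')-p_i(t)$. Adding the two optimality inequalities shows that $s\ge0$. Consequently,
$$
t'-t-\tfrac54s\ \le\ a_i(t')-a_i(t)\ \le\ t'-t-\tfrac34s. \tag{7}
$$
Thus $a_i$ may jump downward but never upward. For every $x\in\operatorname{dom}h_i$, optimality of $p_i(t)=x+s$ also gives
$$
h_i(x+s)-h_i(x)\le(t-x)s-\tfrac12s^2. \tag{8}
$$

The next lemma lets us treat $a_i$ as a derivative of $\Phi_i:=\phi_i+h_i$, although $p_i$ and $h_i$ may be discontinuous.

**Lemma 1.** Let $\tau>0$, $t_j=t_0+j\tau$ and $y_j=p_i(t_j)$. Let $c$ be affine with slope in $[-\frac14,0]$, and put $\kappa_j:=(a_i(t_j)-c(y_j))_+$. If $\kappa_0=0$, then for all $q\ge0$,
$$
\Phi_i(y_q)-\Phi_i(y_0)\le\int_{y_0}^{y_q}c+\sum_{j=0}^{q-1}\big(2\tau\kappa_j+\tau^2\big).
$$

*Proof.* Let $s=y_{j+1}-y_j\ge0$ and $w=\kappa_j+\tau$. Since $\phi_i'-c$ is $\frac12$-Lipschitz, $a_i(t_{j+1})-c(y_{j+1})\le w-s/2$, so $\kappa_{j+1}\le|w-s/2|$. The same Lipschitz bound and (8) at $t_{j+1}$ give
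$$
\Phi_i(y_{j+1})-\Phi_i(y_j)-\int_{y_j}^{y_{j+1}}c\ \le\ ws-\tfrac14s^2=w^2-(w-s/2)^2\ \le\ (\kappa_j+\tau)^2-\kappa_{j+1}^2 .
$$
Sum over $j$ and use $\kappa_0=0$. ∎

## 4 Diagonal secant tables

The construction depends on an integer $K\ge8$ and a regularization parameter $\sigma\in[1/K,1/8]$. Define
$$
G:=K/\sigma,\quad \tau:=n^{-1/2},\quad M:=\lceil40G/\tau\rceil,\quad \lambda:=1/(100K),\quad J:=\lceil24\lambda^{-1}\ln^2M\rceil .
$$
Note that $G\ge64$, $M\ge320K\ge2560$ and $n\le M^2$. Section 5.2 explains how to meet the following requirement without knowing $\delta$ or $\Gamma$.

**Assumption 2.** $G\ge\Gamma$ and $\sigma\ge100\,\delta\sqrt{\ln M}$.

Let $z^0:=\hat x-\nabla f(\hat x)$ and $x^0:=p(z^0)$. By (6), Assumption 2 implies
$$
F(x^0)-\inf F\le G,\qquad\|N(z^0)\|\le2\sqrt G. \tag{9}
$$
For an integer $m\in[-M,M]$, we abbreviate $p_i[m]:=p_i(z_i^0+\tau m)$ and $a_i[m]:=a_i(z_i^0+\tau m)$.

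**Algorithm 1 (table).**

1. Draw $J$ integers independently from $\{m:0<|m|\le M\}$, with probabilities proportional to $1/|m|$. Together with $0$ and $\pm M$, they are the *nodes*. A *cell* is a pair $m<m'$ of consecutive nodes.
2. Compute all $p_i[m]$ with one proximal evaluation per node. The *width* of a cell in coordinate $i$ is $w=p_i[m']-p_i[m]$. In each coordinate, give each cell the curvature $d=0$ and call it unmeasured.
3. For each power of two $\gamma\in(M^{-2},10M)$, perform the following round $4(J+2)$ times.
   - For each $i$, select an unmeasured cell with width in $(\gamma/2,\gamma]$, and set $\alpha_i=p_i[m]$, $\beta_i=p_i[m']$. If there is none, set $\alpha_i=\beta_i=x_i^0$.
   - Draw a standard normal $\zeta\in\mathbb R^n$, and let $\bar\zeta_i$ be the projection of $\zeta_i$ onto $[-\frac12,\frac12]$. Evaluate $\nabla f$ at the points $y^\pm\in X$ given by $y_i^\pm=\frac12(\alpha_i+\beta_i)\pm(\beta_i-\alpha_i)\bar\zeta_i$.
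   - For each $i$ with a selected cell and $|\zeta_i|\ge\frac12$, call that cell measured and set $d=\big(\partial_if(y^+)-\partial_if(y^-)\big)/(y_i^+-y_i^-)$.
4. Define $A_i$ on the nodes by $A_i[0]=0$ and $A_i[m']-A_i[m]=\tau(m'-m)+(d-1)w$ for each cell.

The curvatures solve a diagonal secant equation, and we restrict neither their sign nor their size. There are at most $5\ln M$ values of $\gamma$, so Algorithm 1 makes $O(K\ln^3M)$ evaluations.

**Proposition 2.** With probability at least $1-M^{-2}$, the following holds for all $i$, all $y\in\mathbb R$ and all integer intervals $I\subseteq[-M,M]$. If $Y=\{m\in I:a_i[m]>y\}$ or $Y=\{m\in I:a_i[m]<y\}$ is nonempty and contains no node, then
$$
|Y|\le\lambda\max_{m\in Y}|m|. \tag{10}
$$

*Proof.* There are at most $2n(2M+1)^3\le54M^5$ nonempty sets of these two forms, and they do not depend on the draws. The normalizing constant in Step 1 is at most $3\ln M$. If $Y$ violates (10) and $0\notin Y$, each draw lands in $Y$ with probability at least $\lambda/(3\ln M)$. All draws miss $Y$ with probability at most $M^{-8}$. A union bound concludes. ∎

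Taking $y$ very negative shows that (10) applies to every interval without nodes.

**Proposition 3.** Under Assumptions 1 and 2, with probability at least $1-2M^{-2}$, all $i$ and all nodes $m,m'$ satisfy
$$
\big|(A_i[m']-A_i[m])-(a_i[m']-a_i[m])\big|\le\tfrac\sigma4\big|p_i[m']-p_i[m]\big|+\tau. \tag{11}
$$

*Proof.* We first bound the widths. Change only the $i$th coordinate of $x^0$, by $s=p_i[m]-x_i^0$. By (8), (9) and the smoothness of $f$,
$$
-G\le(N_i(z^0)+\tau m)s-\tfrac7{16}s^2 .
$$
If $|s|\ge1$, then $\frac7{16}|s|\le G+2\sqrt G+M\le1.04M$. Hence all widths are at most $5M$, and every width above $M^{-2}$ corresponds to some $\gamma$ in Step 3.

Fix $i$ and $\gamma$. There are at most $J+2$ cells, and $|\zeta_i|\ge\frac12$ has probability above $\frac12$. By Hoeffding's inequality, some cell with width in $(\gamma/2,\gamma]$ stays unmeasured with probability at most $e^{-(J+2)/2}\le M^{-8}$. Summed over $i$ and $\gamma$, this is at most $M^{-2}$.

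When a cell is measured, $\{y_i^+,y_i^-\}=\{\alpha_i,\beta_i\}$, so
$$
\big|dw-(\phi_i'(\beta_i)-\phi_i'(\alpha_i))\big|=|g(\zeta)|,\qquad g(\zeta):=\partial_ir(y^+)-\partial_ir(y^-).
$$
Condition on the nodes and on earlier rounds. The function $g$ is odd, hence has mean zero, and it is $2\delta\gamma$-Lipschitz. It vanishes if $\delta=0$. Otherwise, (4) gives
$$
\Pr\big(|g(\zeta)|>\sigma\gamma/8\big)\le2\exp\big(-\sigma^2/(512\delta^2)\big)\le2M^{-19}.
$$
There are at most $M^3$ rounds and $M^2$ coordinates. Except with probability $M^{-2}$, every measured cell therefore has error at most $\sigma\gamma/8\le\sigma w/4$.

The remaining cells have width at most $M^{-2}$ and error at most $w/4$. There are at most $2M$ of them, so their total error is at most $1/(2M)\le\tau$. Summing over the cells between $m$ and $m'$ gives (11). ∎

## 5 The tabulated method

### 5.1 The iteration and its analysis

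**Algorithm 2 (one attempt with parameters $K$ and $\sigma$).**

1. Run Algorithm 1 and set $m^0=0\in\mathbb Z^n$.
2. For $k=0,\dots,K-1$, let $z^k=z^0+\tau m^k$, $x^k=p(z^k)$ and $v^k=N(z^k)$. For each $i$, define on the nodes
$$
b_i^k[m]:=v_i^k+A_i[m]-A_i[m_i^k]+\sigma(p_i[m]-x_i^k).
$$
   - If $v_i^k\le0$, *move right*: $m_i^{k+1}$ is the largest node $m\ge m_i^k$ such that $b_i^k\le0$ at all nodes of $[m_i^k,m]$.
   - Otherwise, *move left*: $m_i^{k+1}$ is the smallest node $m\le m_i^k$ such that $b_i^k\ge0$ at all nodes of $[m,m_i^k]$.

   The step is $s^k:=x^{k+1}-x^k$, where $x_i^{k+1}=p_i[m_i^{k+1}]$.
3. Select $k$ with $\|s^k\|$ smallest. If some $|m_i^{k+1}|=M$, abandon the attempt. Otherwise, each coordinate was stopped at iteration $k$ by a cell $m_i^-<m_i^+$ that has $m_i^{k+1}$ as an endpoint and satisfies $b_i^k[m_i^-]\le0\le b_i^k[m_i^+]$. Set $t^\pm=z^0+\tau m^\pm$.
4. Repeat $T:=\lceil\log_2M\rceil$ times: evaluate $N$ at $t=\frac12(t^-+t^+)$ and, for each $i$, set $t_i^-=t_i$ if $N_i(t)\le0$ and $t_i^+=t_i$ otherwise. Finally, evaluate $N(t^+)$ and return $t^+$.

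To see the link with the indefinite proximal operator, let $s=p_i[m]-x_i^k$, and let $\bar d$ be the width-weighted mean curvature of the cells between $m_i^k$ and $m$. Then $b_i^k[m]$ is a subgradient at $s$ of the model $\partial_if(x^k)s+\frac12(\bar d+\sigma)s^2+h_i(x_i^k+s)$, with $\bar d$ held fixed. Each coordinate thus follows an indefinite diagonal model whose curvature depends on the distance traveled.

In the rest of this subsection, Assumptions 1 and 2 hold, as do the conclusions of Propositions 2 and 3. Let $e^k:=\nabla r(x^k)$. Since $v_i^k=a_i[m_i^k]+e_i^k$, (11) gives, at every node $m$,
$$
\big|b_i^k[m]-\sigma(p_i[m]-x_i^k)-a_i[m]-e_i^k\big|\le\tfrac\sigma4|p_i[m]-x_i^k|+\tau. \tag{12}
$$
With sums over $0\le k<K$, define
$$
S:=\sum_k\|s^k\|,\quad W_i:=\sum_k|s_i^k|,\quad V_i:=\sum_k|e_i^{k+1}-e_i^k|,\quad R_i:=\tau\max_{0\le k\le K}|m_i^k|.
$$
The triangle inequality gives $\|W\|\le S$ and $\|V\|\le\delta S$.

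A single step may increase $F$. The following lemma bounds the accumulated effect. Its error terms depend on the variations $W_i$ and $V_i$, and there is no separate error for each iteration.

**Lemma 2.** For each $i$,
$$
\Phi_i(x_i^K)-\Phi_i(x_i^0)\le-\sum_k\Big(e_i^ks_i^k+\tfrac{3\sigma}8(s_i^k)^2\Big)+\tau(W_i+R_i)+2\lambda R_i\big(\lambda R_i+2V_i+\tfrac32\sigma W_i\big).
$$

*Proof.* We drop the index $i$. Reflecting the coordinate preserves every inequality used below, so we may assume $m^K\ge0$. Define the affine function
$$
c_k(y):=-e^k-\tfrac{3\sigma}4(y-x^k)\pm\tau,
$$
with $+$ for a right move and $-$ for a left move. By (12), at every node $m$ between $m^k$ and $m^{k+1}$ inclusive,
$$
a[m]\le c_k(p[m])\ \text{ for a right move},\qquad a[m]\ge c_k(p[m])\ \text{ for a left move}. \tag{13}
$$
Direct integration gives
$$
\Sigma:=\sum_k\int_{x^k}^{x^{k+1}}c_k=-\sum_k\Big(e^ks^k+\tfrac{3\sigma}8(s^k)^2\Big)+\tau W. \tag{14}
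$$

*Removing round trips.* Split each integral in (14) into cell crossings. Suppose a cell is crossed rightward at iteration $k$ and leftward at iteration $k'$. The difference $c_k-c_{k'}$ is constant, and it is nonnegative by (13). The two crossings therefore contribute a nonnegative amount to $\Sigma$.

Cells in $[0,m^K]$ are crossed rightward once more than leftward, and all other cells equally often in both directions. Pair off all crossings except the first crossing of each cell in $[0,m^K]$. If $m^K=0$, this gives $\Sigma\ge0$ and proves the lemma. Otherwise, there are nodes $0=n_0<\dots<n_q=m^K$ and iterations $k_1<\dots<k_q$ such that $[n_{j-1},n_j]$ is first crossed by the right move $k_j$, and
$$
\sum_{j=1}^q\int_{p[n_{j-1}]}^{p[n_j]}c_{k_j}\le\Sigma .
$$
Put $C[m]:=c_{k_j}(p[m])$ for integers $n_{j-1}\le m<n_j$. By (13), $a\le C$ at all nodes in $[0,m^K)$. Lemma 1 applies to each piece and yields
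$$
\Phi(x^K)-\Phi(x^0)\le\Sigma+\tau R+2\tau\sum_{0\le m<m^K}(a[m]-C[m])_+. \tag{15}
$$

*Bounding the hidden barriers.* Let $H:=V+\frac{3\sigma}4W$. On the $j$th piece, $C$ is nonincreasing and takes values in
$$
\big[\tau-e^{k_j}-\tfrac{3\sigma}4s^{k_j},\ \tau-e^{k_j}\big].
$$
From that piece to the next, it rises by at most $|e^{k_{j+1}}-e^{k_j}|+\frac{3\sigma}4s^{k_j}$. Hence
$$
\max C-\min C\le H,\qquad\sum_m(C[m+1]-C[m])_+\le H .
$$
By (10), each $m\in[0,m^K)$ is within $\lambda m^K$ of the last node not exceeding it. Thus (7) gives $a[m]\le\max C+\lambda R$.

For $y\in\mathbb R$, let $Z(y)$ count the indices $m\in[0,m^K)$ with $C[m]\le y<a[m]$. Let $U(y)$ count the indices $m\in[0,m^K-1)$ with $C[m]\le y<C[m+1]$. Then $\int U\le H$, and $Z$ vanishes outside an interval of length $H+\lambda R$.

The set $\{m:C[m]\le y\}$ is a union of at most $1+U(y)$ integer intervals. In each of them, the indices with $a[m]>y$ include no node, because $a\le C\le y$ at its nodes. By (10), $Z(y)\le\lambda m^K(1+U(y))$. Therefore
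$$
\tau\sum_{0\le m<m^K}(a[m]-C[m])_+=\tau\int Z(y)\,dy\le\lambda R\,(\lambda R+2H).
$$
Substituting this bound and (14) into (15) completes the proof. ∎

We now sum over the coordinates to show that the trajectory is short.

**Lemma 3.** We have $S\le24G$ and $\|R\|\le37G$. In particular, the attempt is not abandoned.

*Proof.* If $R_i>0$, let $k+1$ be the first index at which the maximum defining $R_i$ is attained. By symmetry, suppose $m:=m_i^{k+1}>0$. Iteration $k$ is then a right move, and (12) gives $a_i[m]+e_i^k\le\tau$. Since $a_i[0]=v_i^0-e_i^0$, (7) yields
$$
R_i\le a_i[m]-a_i[0]+\tfrac54W_i\le\tau+|v_i^0|+V_i+\tfrac54W_i .
$$
With (9) and $G\ge64$, we obtain
$$
\|R\|\le1+2\sqrt G+(\tfrac54+\delta)S\le\tfrac12G+\tfrac32S. \tag{16}
$$

Sum Lemma 2 over $i$, and add the inequalities $r(x^{k+1})-r(x^k)\le(e^k)^Ts^k+\frac\delta2\|s^k\|^2$. The terms $(e^k)^Ts^k$ cancel. Using $\delta\le\sigma/4$, $\tau\sqrt n=1$, (9) and the Cauchy–Schwarz inequality, we find
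$$
\frac{S^2}{4G}=\frac{\sigma S^2}{4K}\le\frac\sigma4\sum_k\|s^k\|^2\le G+S+\|R\|+2\lambda^2\|R\|^2+4\lambda\sigma\|R\|S .
$$
Suppose $S\ge G$, so that $\|R\|\le2S$ by (16). Since $\lambda\sigma=1/(100G)$ and $\lambda\le\sigma/100$, the right side is at most $4S+S^2/(12G)$. It follows that $S\le24G$, which is also true if $S<G$. By (16), $\|R\|\le37G<\tau M$. ∎

A short trajectory contains a short step, and bisection turns that step into an approximately stationary point.

**Proposition 4.** Algorithm 2 returns $t^+$ with $\|N(t^+)\|\le40$.

*Proof.* The selected step has $\|s^k\|\le S/K\le24/\sigma$. Let $w_i$ be the width of the cell that stopped coordinate $i$, and let $q_i=m_i^+-m_i^--1$. By (10), $q_i\le\lambda(|m_i^{k+1}|+q_i)$, so $\tau q_i\le2\lambda R_i$. By (11), (7) and $\sigma\le\frac18$,
$$
0\le b_i^k[m_i^+]-b_i^k[m_i^-]\le\tau(q_i+1)-\tfrac34w_i+\tfrac{5\sigma}4w_i+\tau\le2\tau+2\lambda R_i-\tfrac12w_i .
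$$
Hence $\|w\|\le4+4\lambda\|R\|\le4+1.48/\sigma\le2/\sigma$.

Put $\rho_i:=|s_i^k|+w_i$, so that $\|\rho\|\le26/\sigma$. Since $p_i$ is monotone, every $t$ in the initial box $[t^-,t^+]$ satisfies $|p_i(t_i)-x_i^k|\le\rho_i$. Therefore
$$
\|N(t)-a(t)-e^k\|\le26\delta/\sigma. \tag{17}
$$
Let $E_i$ be the largest value of $|N_i(t)-a_i(t_i)-e_i^k|$ over the $T$ midpoints. By (17), $\|E\|\le26\sqrt T\delta/\sigma$. With $\omega_i:=\frac{5\sigma}4\rho_i+\tau+E_i$, the inequalities
$$
a_i(t_i^-)+e_i^k\le\omega_i,\qquad a_i(t_i^+)+e_i^k\ge-\omega_i
$$
hold initially by (12), and each bisection preserves them.

At the end, $t_i^+-t_i^-\le2^{-T}\tau M\le\tau$, so (7) gives $a_i(t_i^+)\le a_i(t_i^-)+\tau$. Thus $|a_i(t_i^+)+e_i^k|\le\omega_i+\tau$, and by (17),
$$
\|N(t^+)\|\le32.5+2+26(1+\sqrt T)\,\delta/\sigma .
$$
The last term is below $1$ by Assumption 2, because $1+\sqrt T\le2\sqrt{\ln M}$. ∎

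### 5.2 A variant that needs neither $\delta$ nor $\Gamma$

The condition $\|N(z)\|\le40$ can be tested, so we may search over the parameters.

**Algorithm 3.** Scale the problem as in (5). Run the following two processes, alternating one evaluation of each.

- The proximal gradient method from $\hat x$.
- For $K=8,16,32,\dots$ and, for each $K$, for $\sigma=\frac18,\frac1{16},\dots,\frac1K$, Algorithm 2.

As soon as either process finds $z$ with $\|N(z)\|\le40$, return $p(z)$ in the original variables.

**Theorem 1.** Let Assumption 1 hold, let $\epsilon>0$, and let $\Lambda$ be as in (2). Algorithm 3 evaluates $\nabla f$ only on $X$. In every run, it returns an $\epsilon$-stationary point after $O(1+L\Gamma\epsilon^{-2})$ evaluations. For every coupling constant $\delta$ of $f$, its expected number of evaluations is
$$
O\left(1+\Lambda^{9/2}\,\frac{\delta\Gamma}{\epsilon^2}+\Lambda^4\,\frac{\sqrt{L\Gamma}}{\epsilon}\right).
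$$

*Proof.* We work in scaled units. All gradients are evaluated on $X$ by construction. By (6), the first process limits every run to $O(1+\Gamma)$ evaluations.

For the expectation, we may assume $\Gamma\ge64$. Let $\Lambda':=\ln(n\Gamma)$. If $200\delta\sqrt{\Lambda'}>\frac18$, then $\Gamma=O(\delta\Gamma\sqrt{\Lambda'})$ and the first bound suffices. Otherwise, let $\sigma$ be the smallest power of two with
$$
\sigma\ge\max\big(\Gamma^{-1/2},\ 200\delta\sqrt{\Lambda'}\big),
$$
and let $K$ be the smallest power of two with $K\ge\sigma\Gamma$. Then $\sigma\le\frac18$, $K\ge8$ and $\sigma K\ge1$, so this pair occurs in the search. Moreover, $\Gamma\le G<2\Gamma$ and $M\le81\Gamma\sqrt n\le(n\Gamma)^4$, so Assumption 2 holds. By Propositions 2–4, this attempt succeeds with probability at least $1-3M^{-2}\ge1-1/\Gamma$.

We have $K\le4\sqrt\Gamma+800\delta\Gamma\sqrt{\Lambda'}$ and $K\le\Gamma$. Each stage $K'\le K$ of the search consists of $O(\Lambda')$ attempts. Each of them has $\ln M=O(\Lambda')$ and costs $O(K'\Lambda'^3)$ evaluations, whether or not Assumption 2 holds. The total through stage $K$ is $O(K\Lambda'^4)$. Failure adds at most $\Gamma^{-1}O(\Gamma)=O(1)$ to the expectation. Undoing (5), with $\Lambda'=O(\Lambda)$, gives the result. ∎

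## 6 Optimality of the bound

The lower bound already holds without a regularizer or constraints, and for methods that also see function values. We count the returned point as a query.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. If $0\le\delta\le L$ and $L\Gamma\ge C\epsilon^2$, there is a dimension $n\le(L\Gamma/\epsilon^2)^C$ in which every randomized algorithm that queries $f$ and $\nabla f$ needs, in expectation, at least
$$
c\left(\frac{\delta\Gamma}{\epsilon^2}+\frac{\sqrt{L\Gamma}}{\epsilon}\right)
$$
queries to find an $\epsilon$-stationary point of some instance. The instance has $h=0$, $X=\mathbb R^n$ and $\hat x=0$, satisfies Assumption 1, and has coupling constant $\delta$.

*Proof.* It suffices to establish the larger of the two terms. For the first, we use Theorem 2 of Carmon et al. (2020) with $p=1$. It states that, in a dimension polynomial in $\delta\Gamma/\epsilon^2$, every randomized algorithm needs $\Omega(\delta\Gamma/\epsilon^2)$ queries, with probability at least $\frac12$, to reach $\|\nabla f\|\le\epsilon$ on some $f$ with $\delta$-Lipschitz gradient and $f(0)-\inf f\le\Gamma$. Such an $f$ has coupling constant $\delta$, with $\phi=0$.

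For the second term, we use separable functions. Let $Q\ge1$ be an integer, $P=16Q$ and $n=P^2$. Let $\psi$ be the $P$-periodic function with
$$
\psi(t)=P(3t^2-2t^3)-t\ \text{ on }[0,1],\qquad\psi(t)=P-t\ \text{ on }[1,P].
$$
Then $\psi'$ is $6P$-Lipschitz and $-1\le\psi\le P$. For $\theta\in\{0,\dots,P-1\}^n$, define
$$
f_\theta(x):=\frac1n\sum_{i=1}^n\psi(\sqrt n\,x_i-\theta_i).
$$
Its gradient is $6P$-Lipschitz and its gap is at most $2P$.

Say that a query $x$ *hits* $i$ if $\lfloor\sqrt n\,x_i\rfloor\equiv\theta_i\pmod P$. In that case, the $i$th term and its derivative are determined by $x_i$. Otherwise, $\partial_if_\theta(x)=-n^{-1/2}$, and $\psi(\sqrt n\,x_i-\theta_i)$ equals an integer in $[1,P-1]$ minus the fractional part of $\sqrt n\,x_i$. This has two consequences:

- If $\|\nabla f_\theta(x)\|\le\frac12$, then $x$ hits at least $3n/4$ coordinates.
- The answer to a query is determined by $x$, the set of hits, and one integer in $[0,nP)$.

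Fix the random bits of the algorithm, and let it make exactly $Q$ queries. Call $\theta$ *solved* if one of them has $\|\nabla f_\theta\|\le\frac12$. For a solved $\theta$, record the set $B$ of coordinates ever hit, the time of the first hit for each $i\in B$, the value $\theta_i$ for each $i\notin B$, and the $Q$ integers above.

This record determines $\theta$, because it lets us replay the algorithm. A coordinate outside $B$ is never hit. A coordinate in $B$ is not hit before its recorded time, at which the query reveals $\theta_i$ and hence all later hits. Since $|B|\ge3n/4$, the fraction of solved $\theta$ is at most
$$
2^n(Q/P)^{3n/4}(nP)^Q=4^{-n}P^{3Q}\le4^{-n}2^{3PQ}\le2^{-n}.
$$
Averaging over the random bits, some $\theta$ is solved with probability at most $\frac12$.

Finally, consider
$$
x\mapsto\frac{24P\epsilon^2}{L}\,f_\theta\Big(\frac{Lx}{12P\epsilon}\Big).
$$
This function is separable, its gradient is $L$-Lipschitz, and its gap is at most $48P^2\epsilon^2/L$. Its $\epsilon$-stationary points correspond to points with $\|\nabla f_\theta\|\le\frac12$. The gap is at most $\Gamma$ for $Q=\lfloor\sqrt{L\Gamma}/(111\epsilon)\rfloor$, which completes the proof. ∎

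In these dimensions, $\Lambda=O(\ln(L\Gamma/\epsilon^2))$. Theorems 1 and 2 therefore match up to logarithmic factors for every $\delta\in[0,L]$.

## 7 Discussion and future work

Up to logarithms, the $\epsilon^{-2}$ cost of (1) comes only from the interaction between variables. Separable curvature, even when unknown, indefinite and rapidly varying, costs only $\epsilon^{-1}$. When $\delta$ is comparable to $L$, our bound has the order of that of Leconte and Orban, and Theorem 2 shows that no gain is possible in the worst case.

The improvement concerns evaluations, and it has a price. Algorithm 3 needs an upper bound on $L$, is not monotone, stores $O(nJ)$ numbers, and may scan the whole table in one iteration. We have not tuned its constants or tested it numerically. A version that estimates $L$ and stores less would be of practical interest.

Algorithm 3 uses no values of $f$ or $h$. For such methods, randomness is necessary: deterministic ones need $\Omega(L\Gamma\epsilon^{-2})$ gradients already for $n=1$, where $\delta=0$ (Chewi, Bubeck and Salim, 2023, Theorem 4). We leave open the deterministic complexity with function values, and which logarithmic factors in (2) are needed.
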